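\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\diag}{diag}

\title{Gradient Descent on Logistic Regression:\\ Large Step-Sizes Work When the Signal Is Strong}
\author{Claude}
\date{Autonomous unpublished manuscript}

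\begin{document}
\maketitle

\begin{abstract}
On non-separable logistic regression, gradient descent can be trapped in a cycle at step sizes below the local stability threshold $2/\lambda^*$. Beyond one dimension, global convergence up to this threshold was known for the population loss with features uniform on the sphere. We show that a strong signal can replace symmetry. Our class of feature distributions contains anisotropic Gaussians and their mixtures, and the labels are arbitrary. Once the norm $\beta$ of the minimizer exceeds a dimension-free constant, gradient descent on the population loss converges from every initialization at every step size below $2/\lambda^*$. This covers all instances in the class for which $2/\lambda^*$ exceeds the classical step size by more than a constant factor. For $n$ samples in dimension $d$ and worst-case labels, we determine the global threshold up to logarithmic factors. It is at least $(2-\tilde O(\beta d/n))/\lambda^*$, and it equals $2/\lambda^*$ once $n=\tilde\Omega(\beta d^2)$. A Gaussian counterexample matches both bounds. From the origin, large step-sizes need $\tilde O(\beta^2)$ iterations, compared with order $\beta^3$ for classical ones.
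\end{abstract}

\section{Introduction}

Logistic regression is the standard model for studying what large step-sizes do to a classifier. For examples $x_i\in\R^d$ with labels $y_i\in\{-1,1\}$, the objective is
\begin{align}
\loss(w)\coloneqq\frac1n\sum_{i=1}^n\ln\bigl(1+\exp(-y_iw\tr x_i)\bigr),
\label{eq:loss}
\end{align}
and Gradient Descent (GD) with step size $\eta>0$ is the iteration
\[
w_{t+1}=T(w_t),\qquad T(w)\coloneqq w-\eta\nabla\loss(w).
\]
The textbook analysis allows $\eta<2/L$, where $L$ bounds the Hessian everywhere \citep{nesterov}. On separable data there is no restriction on $\eta$, and large steps are faster \citep{wu2023,wu2024}.

A small amount of label noise is enough to make the data non-separable. The minimizer $w^*$ is then finite, and it is natural to write
\begin{align}
\eta=\gamma/\lambda^*,\qquad \lambda^*\coloneqq\lambda_{\max}(\nabla^2\loss(w^*)).
\label{eq:step}
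\end{align}
The minimizer attracts nearby points if $\gamma<2$ and is unstable if $\gamma>2$. When the noise is low, $\lambda^*$ is much smaller than $L$, so there is a wide range of step sizes that are locally stable but have no classical guarantee. In the worst case they have no global guarantee at all. For every $\gamma<2$ there is a dataset with a stable cycle \citep{meng2024}, and its examples can be taken to have equal norms \citep{meng2025}.

These datasets are carefully engineered, and on real data \citet{meng2024} saw no clear cycles below the threshold. \citet{meng2025} gave a first explanation in higher dimensions, proving global convergence for all $\gamma<2$ on the population loss when the features are uniform on the sphere. Their argument uses rotational symmetry to reduce GD to a planar map. They left open the case of anisotropic Gaussians. For finite datasets, they asked how the sample size must depend on the dimension and the signal strength, and whether all of $\gamma\in(0,2)$ can be reached. No planar reduction is available in either setting.

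We therefore ask: \emph{for regular data without any symmetry, is $2/\lambda^*$ the threshold for global convergence, and how many samples does this take?}

We answer both parts when the signal strength $\beta=\norm{w^*}$ exceeds a constant, which depends only on the regularity of the features. Since $L/\lambda^*$ is of order $1+\beta$, this is exactly the regime in which large step-sizes gain more than a constant factor. On the population loss, GD converges globally for all $\gamma<2$ (Theorem~\ref{thm:pop}). On $n$ samples, and simultaneously for all labelings, it converges globally for $\gamma<2-\tilde O(\beta d/n)$, and for all $\gamma<2$ once $n=\tilde\Omega(\beta d^2)$ (Theorem~\ref{thm:sample}). Both results come with an explicit iteration bound from any initialization. Finally, for $\beta d\ll n\ll\beta d^2$, Gaussian features can be labeled so that GD fails on an open set of initializations at $\gamma=2-\Omega(\beta d/n)$ (Theorem~\ref{thm:lower}). Thus, up to logarithms, $\beta d$ samples bring the global threshold close to $2/\lambda^*$, while making the two equal takes $\beta d^2$.

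\section{Related work}

For separable data, GD converges in direction to the maximum-margin classifier \citep{soudry} at any step size \citep{wu2023}, and large steps accelerate it \citep{wu2024,crawshaw,musat}. \citet{wu2025} obtained acceleration for the regularized separable problem and named positive results for non-separable data as a direction for future work. We borrow two devices from this literature. One is the perceptron argument of \citet{novikoff}, by which mistakes force progress along a fixed direction. The other, from \citet{wu2024}, is to measure distance to a comparator shifted along that direction.

The closest finite-sample result is that of \citet{chen2026}, for isotropic Gaussian features and logistic labels with a parameter of norm $\beta$. With step sizes of order $\beta$, they prove contraction at rate $1-\Theta(\beta^{-2})$ down to the statistical error. They assume $n\gtrsim\beta^7d+\beta^6d\ln n$ and an initialization within $O(1/\beta)$ of the true parameter. From the origin, they treat constant step sizes and obtain the rate $1-\Theta(\beta^{-3})$. We obtain the faster rate from any initialization with $n\gtrsim\beta d\ln^2n$. This is nearly the smallest sample size at which the question makes sense, since the data in their model are likely to be separable when $n\ll\beta d$ \citep{candes,chardon}. Treating norm and direction on different scales is standard in the statistical theory \citep{kuchelmeister,chardon}. Our regularity condition is modeled on the margin conditions of \citet{chardon}, with a continuity requirement added.

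The mechanism behind our proof is the self-stabilization that \citet{damian} proposed to explain the Edge of Stability \citep{cohen}: oscillation moves the iterate towards lower curvature. \citet{tarmoun} quantify it for separable classification, for trajectories in a tube around an exactly invariant line. Here we need an argument that is global, tolerates sampling error, and loses nothing at the threshold. Our counterexample rests on the known fact that a quartic coefficient decides on which side of the threshold a $2$-cycle appears \citep{chenbruna,litman,gan}. In our setting, a single typical example can determine its sign.

\section{Global convergence on the population objective}
\label{sec:pop}

Let $d\ge2$ and $\loss(w)=\E\ln(1+\exp(-Yw\tr X))$, where the law of $Y$ given $X$ is arbitrary. Suppose that $\loss$ has a minimizer $w^*=\beta v$ with $\norm v=1$. With $\sigma(z)=1/(1+\exp(-z))$, stationarity gives
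\begin{align}
\nabla\loss(w)=\E\bigl[(\sigma(w\tr X)-\sigma(\beta v\tr X))X\bigr].
\label{eq:grad}
\end{align}
So the labels affect GD only through $w^*$, and the same holds for \eqref{eq:loss}. Write $X=Sv+X_\perp$, where $S=v\tr X$. We assume that the features have light tails, and that they vary continuously and are non-degenerate at the decision boundary $S=0$.

\begin{defn}
Let $K\ge2$. The vector $X$ is \emph{$K$-regular along $v$} if the following hold.
\begin{enumerate}
\item[(R1)] $\E[\exp((u\tr X)^2/K)\ind{|S|\le t}]\le K\min\{t,1\}$ for all unit vectors $u$ and all $t>0$.
\item[(R2)] On $\{|S|\le1/K\}$, the law of $(S,X_\perp)$ is $ds\,\nu_s(dx_\perp)$ for finite measures $\nu_s$ on $v^\perp$, and $|\int f\,d\nu_s-\int f\,d\nu_0|\le K|s|$ for every $1$-Lipschitz $f:v^\perp\to[-1,1]$.
\item[(R3)] $M\coloneqq\int x_\perp x_\perp\tr\,\nu_0(dx_\perp)\succeq I/K$ on $v^\perp$.
\end{enumerate}
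\end{defn}

Examples include Gaussians with any mean and any nonsingular covariance, Gaussians with an intercept, mixtures of these, and the uniform law on the sphere of radius $\sqrt d$ (Proposition~\ref{prop:examples}). In these examples $K$ depends on the mean and the conditioning, but not on $d$. The overall scale is only a normalization, because rescaling the features rescales the trajectories at fixed $\gamma$.

\begin{thm}
\label{thm:pop}
For every $K$ there is a constant $C$ with the following property. Suppose that the population objective has a minimizer $w^*=\beta v$, where $\beta\ge C$ and $X$ is $K$-regular along $v$. Then for every $\gamma\in(0,2)$ and $w_0\in\R^d$, GD with step size \eqref{eq:step} converges to $w^*$. For $\delta\in(0,1)$, we have $\norm{w_t-w^*}\le\delta$ whenever
\begin{align}
t\ \ge\ \frac{C\beta\norm{w_0}}{\gamma}+C\Bigl(\frac{\beta^2}{\gamma}+\frac1{2-\gamma}\Bigr)\ln\frac{\beta}{(2-\gamma)\delta}.
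\label{eq:rate}
\end{align}
\end{thm}

We derive this from a deterministic criterion that also applies to finite datasets. Take $v$ as the first coordinate axis, and set
\[
J\coloneqq\diag(1/\beta,I_{d-1}),\qquad \theta=(\xi,\zeta)\coloneqq Jw,\qquad F(\theta)\coloneqq\beta\bigl(\loss(w)-\loss(\beta v)\bigr).
\]
Thus $w=\beta\xi v+\zeta$, and $\beta v$ corresponds to $\theta^\circ=(1,0)$. With $G\coloneqq\beta\nabla\loss(w)=J\nabla F(\theta)$ and $\alpha\coloneqq\eta/\beta$, one step of GD is
\[
w^+=w-\alpha G,\qquad \theta^+=\theta-\alpha J^2\nabla F(\theta).
\]
The step size for $\xi$ is $\beta^2$ times smaller than that for $\zeta$. We will show that, for every regular distribution, $F$ approaches
\[
F_0(\theta)\coloneqq\frac{(\theta-\theta^\circ)\tr N(\theta-\theta^\circ)}{2\xi},\qquad N\coloneqq\diag(M_0,M),\qquad M_0\coloneqq\frac{\pi^2}{3}\nu_0(v^\perp),
\]
as $\beta$ grows. For $u=(u_1,u_\perp)$, the Hessian of this limit is
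\begin{align}
u\tr\nabla^2F_0(\theta)u=\frac{M_0u_1^2}{\xi^3}+\frac1\xi\Bigl(u_\perp-\frac{u_1\zeta}{\xi}\Bigr)\tr M\Bigl(u_\perp-\frac{u_1\zeta}{\xi}\Bigr).
\label{eq:hess0}
\end{align}
In particular, the curvature in the fast variable $\zeta$ is $M/\xi$. However anisotropic $M$ is, increasing the one scalar $\xi$ stabilizes all fast directions at once.

Let $\cB(Z)\coloneqq\{1/Z\le\xi\le Z,\ \norm\zeta\le Z\}$, let $\cE\coloneqq\nabla^2F-\nabla^2F_0$, and write $D_hf(\theta)\coloneqq f(\theta+h)-f(\theta)$. The criterion uses one global condition on the gradient and one local condition on the Hessian:
\begin{gather}
\partial_\xi F(\theta)\le A-\norm{G(\theta)}^2/A\qquad\text{for all }\theta\in\R^d;\tag{G}\label{G}\\
I/A\preceq N\preceq AI,\qquad \norm{D_h^k\cE(\theta)}\le\eps\norm h^k+\Delta\quad\text{for }k=0,1,2\text{ and }\theta,\theta+kh\in\cB(Z).\tag{H}\label{H}
\end{gather}

\begin{prop}
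\label{prop:det}
For every $A\ge2$ there are $Z\ge2$ and $\eps,C>0$ with the following property. Suppose that $w^*=\beta v$ minimizes $\loss$, that $\beta\ge1/\eps$, and that \eqref{G} and \eqref{H} hold. If $\gamma\in(0,2)$ and $\Delta\le\eps(2-\gamma)/8$, then GD converges to $w^*$ from every $w_0$, with the bound \eqref{eq:rate}.
\end{prop}

\begin{proof}[Proof sketch]
Let $r\approx\xi-1$ be the coordinate along the slowest eigenvector of the Hessian at $w^*$, and let $\kappa=(2-\gamma)/8$. The proof is built around a region of the form
\[
\norm G^2\le C(r+\kappa).
\]
Outside this region, $r$ increases at every step. Far from $w^*$ this follows from \eqref{G}, and near $w^*$ from the cubic terms of $F_0$. Trajectories are bounded, so each of them must enter the region. We never need to describe the motion of $\zeta$ before that time.

Inside the region, $G^+=(I-2B)G$, where $2B/\eta$ is the Hessian of $\loss$ averaged along the step. Up to small errors, $\norm B\le\gamma/(2(1+r))$. The one error that the margin $r+2\kappa$ does not absorb is proportional to $\norm{J(G+G^+)}$. But a step for which this quantity is large is far from being a reflection, and it dissipates enough to pay for the error. Hence $\norm G$ decreases. Finally, $r$ can decrease only deep inside the region, and only slowly, so the region is invariant.
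\end{proof}

The full proof is in Appendix~\ref{app:det}. In Appendix~\ref{app:verify} we verify \eqref{G} and \eqref{H} with $\Delta=0$, which gives Theorem~\ref{thm:pop}.

\paragraph{Rate of convergence}
The extreme eigenvalues of $\nabla^2\loss(w^*)$ are of order $1/\beta$ and $1/\beta^3$. The Jacobian of $T$ at $w^*$ therefore has eigenvalues $1-\gamma$ and $1-\Theta(\gamma/\beta^2)$, so the coefficient of $\ln(1/\delta)$ in \eqref{eq:rate} is optimal up to a constant. With $\gamma=1$ and $w_0=0$, the bound is $O(\beta^2\ln(\beta/\delta))$. A step size below $2/L$ has $\gamma=O(1/\beta)$, and the coefficient is then at least of order $\beta^3$.

\paragraph{The condition on the signal strength}
Let $C$ be as in Theorem~\ref{thm:pop}. If $\beta\le C$, then $\nabla^2\loss(\beta v)\succeq\nabla^2\loss(Cv)$, so $\lambda^*$ is bounded below, while $L$ is bounded above by (R1). For regular features we thus have a dichotomy: \emph{either $2/\lambda^*$ is within a constant factor of $2/L$, or it is the exact threshold for global convergence.}

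The condition cannot be dropped. \citet[Proposition 1]{meng2025} give a planar dataset with a $2$-cycle at $\gamma\approx1.88$ whose multipliers lie inside the unit circle. Add small Gaussian noise to its features. They become regular along every direction, and the loss changes little in $C^2$ on compact sets. By the implicit function theorem, the stable cycle persists.

\section{Global convergence on finite datasets}

Now let $x_1,\dots,x_n$ be independent copies of $X$, with $n\ge3$, and let $\loss$ be the objective \eqref{eq:loss}. The quantities $w^*$, $\beta$ and $\lambda^*$ refer to this empirical objective. The labels may be chosen after seeing the features.

\begin{thm}
\label{thm:sample}
For every $K$ there is a constant $C$ such that the following holds with probability at least $1-n^{-d}$. Consider any labeling for which $\loss$ has a minimizer $w^*=\beta v$, where $\beta\ge C$ and $X$ is $K$-regular along $v$. Then GD converges to $w^*$ from every $w_0$, with the bound \eqref{eq:rate},
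\begin{enumerate}
\item[(a)] for every $\gamma$ with $0<\gamma\le2-C\beta d\ln^2n/n$;
\item[(b)] for every $\gamma\in(0,2)$, if $n\ge C\beta d^2\ln^3n$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof sketch]
Only about $m=n/\beta$ examples are close enough to the decision boundary to contribute to the Hessian. Finite differences of the Hessian are averages of terms that grow quadratically in the features. They concentrate uniformly up to an additive error $\Delta=\tilde O(d/m)$, which gives (a). The second derivatives of the Hessian have quartic terms, and they concentrate uniformly once $m=\tilde\Omega(d^2)$. Then \eqref{H} holds with $\Delta=0$, which gives (b). The details are in Appendix~\ref{app:verify}.
\end{proof}

\paragraph{Logistic labels}
Suppose that $X$ is $K$-regular along every direction, and that the labels follow the logistic model with a parameter of norm $\beta\ge C$. If $n\ge C\beta d\ln^2n$, then with probability at least $1-C\beta d/n$ the minimizer exists and has norm in $[\beta/2,2\beta]$ (Lemma~\ref{lem:score}). By Theorem~\ref{thm:sample}, GD from the origin with $\gamma=1$ then computes the maximum likelihood estimator to accuracy $\delta$ in $O(\beta^2\ln(\beta/\delta))$ steps.

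\section{Counterexamples in high dimensions}

Both parts of Theorem~\ref{thm:sample} are sharp up to logarithms, even for a Gaussian with condition number $4$. Let
\[
\Sigma^{-1}=\diag(1,\,3I_{d_1},\,4I_{d_2}),\qquad d_1=\lfloor(d-1)/2\rfloor,\quad d_2=d-1-d_1.
\]

\begin{thm}
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $x_1,\dots,x_n$ be independent $\mathcal N(0,\Sigma)$ vectors, let $\beta\ge C$, and suppose that
\[
C\beta d\ln^2n\ \le\ n\ \le\ \frac{\beta d^2}{C\ln n}.
\]
With probability at least $0.9$, there is a labeling with $\norm{w^*}\in[\beta/2,2\beta]$ such that, for every $\gamma\in[2-c\beta d/n,\,2]$, GD has a $2$-cycle and fails to converge from a nonempty open set of initializations.
\end{thm}

\begin{proof}[Proof sketch]
We draw the labels from a logistic model whose parameter depends only on $x_1$. We arrange that $x_1$ has logit close to $4$, where $\sigma'$ is convex, and that the top eigenvector $u$ of the Hessian satisfies $u\tr x_1\asymp\sqrt d$. An oscillation of amplitude $1/\sqrt d$ along $u$ moves the logit of $x_1$ by a constant and barely moves the others. By convexity, it raises the average curvature by a relative amount $d/m$. The other examples respond to the squared amplitude $1/d$, which is too small to compensate when $m\ll d^2$. The oscillation therefore sustains itself. See Appendix~\ref{app:lower}.
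\end{proof}

This mechanism differs from those of \citet{meng2024,meng2025}, since no example is unusually long and none is repeated. In high dimensions, every example acts as an outlier along its own direction, and the labels can make that direction relevant.

\section{Conclusion}

For regular features and a strong signal, local stability of the minimizer implies global convergence of GD on the population loss, with no need for symmetry or a label model. On finite datasets, the same holds approximately from about $\beta d$ samples and exactly from about $\beta d^2$.

Several questions remain. We have not optimized the dependence of the constants on $K$, and the required signal strength grows with the condition number of the features. In particular, we do not settle whether every anisotropic Gaussian gives global convergence for all $\gamma<2$ at \emph{every} signal strength. The labels in Theorem~\ref{thm:lower} are adapted to one example, so the exact threshold may be reached with fewer samples under a fixed label distribution. It would also be interesting to verify \eqref{G} and \eqref{H} for multiclass losses.

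\appendix

\section{Proof of the convergence criterion}
\label{app:det}

We prove Proposition~\ref{prop:det}. Set
\[
R=64A^4,\qquad Z_0=43A^2R,\qquad Z=2Z_0,\qquad \kappa=(2-\gamma)/8\in(0,1/4).
\]
In this appendix, $c,C>0$ depend only on $A$ and may change from line to line. The number $\eps$ is chosen last, small enough in terms of $A$. Recall that $1/\beta\le\eps$ and $\Delta\le\eps\kappa$. A superscript $+$ denotes a value after one GD step. Write $e=\theta-\theta^\circ$ and $H=\nabla^2F(\theta^\circ)$.

The functions $F$ and $F_0$ vanish at $\theta^\circ$ together with their gradients, and $\nabla^2F_0(\theta^\circ)=N$. By \eqref{eq:hess0} and \eqref{H}, on the convex set $\cB(Z)$ we have
\begin{align}
cI\preceq\nabla^2F\preceq CI,\qquad |F-F_0|\le\eps\norm e^2,\qquad \norm{H-N}\le2\eps.
\label{eq:basic}
\end{align}
The derivatives of $F_0$ up to order four are bounded by $C$ there. Since $\beta\nabla^2\loss(w^*)=JHJ$, we also have $\beta\lambda^*\in[1/(2A),2A]$, and so $\gamma/(2A)\le\alpha\le4A$.

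\textbf{Step 1: an absorbing ball.}
If $\norm e=1/2$, then $F\ge(1/(3A)-\eps)/4\ge1/(16A)$. By convexity, $e\tr\nabla F\ge F\ge\norm e/(8A)$ whenever $\norm e\ge1/2$. Let $\rho=\norm{w-(1+2A^2)w^*}$. We have $G\tr(w-w^*)=e\tr\nabla F$ and $G\tr w^*=\partial_\xi F$. Using \eqref{G} and $\alpha\le4A$,
\[
(\rho^+)^2-\rho^2=-2\alpha\,e\tr\nabla F+4\alpha A^2\partial_\xi F+\alpha^2\norm G^2\le-2\alpha\,e\tr\nabla F+4\alpha A^3.
\]
If $\rho\ge R\beta$, then $\norm e\ge\rho/\beta-2A^2\ge\rho/(2\beta)$. The right side is then at most $-\alpha\rho/(16A\beta)$, so $\rho^+\le\rho-\alpha/(32A\beta)$. If $\rho<R\beta$, then $(\rho^+)^2\le\rho^2+16A^4\le(2R\beta)^2$.

Hence $\cU\coloneqq\{\rho\le2R\beta\}$ is invariant, and it is reached within $1+C\beta\norm{w_0}/\gamma$ steps. On $\cU$ we have $|\xi|\le3R$ and $\norm\zeta\le3R\beta$.

\textbf{Step 2: the slow coordinate.}
Let $\mu/\beta^2$ be the smallest eigenvalue of $JHJ$. We have $\mu\in[1/(2A),2A]$, because $JHJ\succeq J^2/(2A)$ and $(JHJ)_{11}\le2A/\beta^2$. Multiplying a corresponding eigenvector by $J$ gives a vector $\ell=(\ell_1,\ell_\perp)\ne0$ with
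\[
H\ell=\mu\beta^{-2}J^{-2}\ell=\mu(\ell_1,\ \ell_\perp/\beta^2).
\]
The last $d-1$ rows read $(H_{\zeta\zeta}-\mu\beta^{-2}I)\ell_\perp=-H_{\zeta\xi}\ell_1$, and $\norm{H_{\zeta\xi}}\le2\eps$. So we may normalize $\ell_1=1$, and then $\norm{\ell_\perp}\le8A\eps$. Define
\[
r\coloneqq\ell\tr He/\mu=\xi-1+\ell_\perp\tr\zeta/\beta^2,\qquad p\coloneqq\ell\tr\nabla F(\theta).
\]
Then $|r-(\xi-1)|\le1/4$ on $\cU$, and at every point of $\R^d$,
\begin{align}
r^+=r-\alpha p/\beta^2.
\label{eq:slow}
\end{align}
By \eqref{G} and $\norm{\ell_\perp}\le1/(2A)$, we have $p\le\partial_\xi F+\norm G/(2A)\le A-\norm G^2/A+\norm G/(2A)$. Therefore
\begin{align}
p\ge-1\quad\Longrightarrow\quad\norm G\le2A\ \text{ and }\ \partial_\xi F\ge-2.
\label{eq:pbig}
\end{align}

\textbf{Step 3: localization.}
Suppose that $\theta\in\cU$, that $\norm G\le2A$, and that $p\ge-1$ or $r\ge-1/4$. We claim that $\theta\in\cB(Z_0)$ and $\theta^+\in\cB(Z)$.

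Let $\theta_1=(1/2,0)$. If $\xi\ge1/2$, we use $\partial_\xi F\le A$. If $\xi<1/2$, then $r<-1/4$, so $p\ge-1$ and $\partial_\xi F\ge-2\ge-A$. In both cases,
\[
(\theta-\theta_1)\tr\nabla F(\theta)\le3A\norm{\theta-\theta_1}.
\]
By convexity, the slope of $F$ is at most $3A$ along the whole segment from $\theta_1$ to $\theta$.

Suppose that this segment leaves $\cB(Z_0)$ at $\theta_2=(\xi_2,\zeta_2)$, and let $e_2=\theta_2-\theta^\circ$. Since $\xi_2\le3R$, either $\xi_2=1/Z_0$ or $\norm{\zeta_2}=Z_0$. In both cases $\norm{e_2}\ge1/2$. As $|F-F_0|\le1/4$ on $\cB(Z)$ and $F_0(\theta_1)\le A/4$,
\[
\frac{\norm{e_2}^2}{2A\xi_2}\le F_0(\theta_2)\le\frac A4+\frac12+3A\Bigl(\norm{e_2}+\frac12\Bigr)\le7A\norm{e_2}.
\]
Thus $\norm{e_2}\le14A^2\xi_2$, which contradicts the choice of $Z_0$ in either case. So $\theta\in\cB(Z_0)$. One step moves $\zeta$ by at most $8A^2$ and $\xi$ by at most $8A^2\eps$, which proves the claim.

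\textbf{Step 4: estimates on $\cB(Z)$.}
By \eqref{eq:basic},
\[
c\norm\zeta\le\norm{\nabla_\zeta F(\xi,\zeta)-\nabla_\zeta F(\xi,0)}\le\norm{\nabla_\zeta F(\theta)}+C|\xi-1|.
\]
Since $|\xi-1|\le|r|+C\eps\norm\zeta$, it follows that
\begin{align}
\norm e\le C\bigl(\norm{\nabla_\zeta F(\theta)}+|r|\bigr).
\label{eq:ebound}
\end{align}
Integrating \eqref{H} with $k=1$ along the segment from $\theta^\circ$ to $\theta$ gives
\[
\norm{\nabla F-He-(\nabla F_0-Ne)}\le\eps\norm e^2+\Delta\norm e\le2\eps\norm e^2+\eps\kappa.
\]
By direct differentiation,
\[
\nabla F_0-Ne=-\frac{\xi-1}{\xi}Ne-\frac{e\tr Ne}{2\xi^2}(1,0).
\]
This vector has norm at most $C\norm e^2$, and its first coordinate is at most $-c\norm e^2$. Take inner products with $\ell$, and use $\norm{\ell_\perp}\le C\eps$ and $\norm G\le C\norm e$. We obtain a constant $C_1=C_1(A)$, fixed from now on, such that
\begin{align}
|p|\le C(|r|+\norm e^2+\kappa),\qquad p\le\mu\bigl(r+\kappa/2-\norm G^2/C_1\bigr).
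\label{eq:pbound}
\end{align}

\textbf{Step 5: entering the trapping region.}
Define
\[
\cT\coloneqq\bigl\{\theta\in\cU:\ \norm G\le2A,\ \ \norm G^2\le2C_1(r+\kappa)\bigr\}.
\]
Let $\theta\in\cU\setminus\cT$. If $p\ge-1$, then \eqref{eq:pbig} and Step 3 give $\norm G\le2A$ and $\theta\in\cB(Z)$. Hence $\norm G^2/C_1\ge2\max\{r+\kappa,0\}$, and \eqref{eq:pbound} gives $p\le-\mu(|r+\kappa|+\kappa/2)$. If $p<-1$, we use that $|r|\le C$ on $\cU$. In both cases, \eqref{eq:slow} yields
\[
r^+-r\ge c\gamma\beta^{-2}\bigl(|r+\kappa|+\kappa\bigr).
\]
While $r<-\kappa$, the number $-r$ shrinks by a factor $1-c\gamma/\beta^2$ per step. Afterwards, $r+2\kappa$ grows by a factor $1+c\gamma/\beta^2$ per step. Each number stays in $[\kappa,C]$ during its phase. So a trajectory in $\cU$ reaches $\cT$ within $C\gamma^{-1}\beta^2\ln(1/\kappa)$ steps.

\textbf{Step 6: the gradient norm contracts on $\cT$.}
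Let $\theta\in\cT$. Then $r\ge-\kappa>-1/4$, so by Step 3 the segment from $\theta$ to $\theta^+$ lies in $\cB(Z)$. Put $s=r+2\kappa$. By the definition of $\cT$, \eqref{eq:ebound} and \eqref{eq:pbound},
\[
\max\{|r|,\kappa\}\le s\le C,\qquad \norm G^2+\norm e^2+|p|\le Cs.
\]
Let $h=-\alpha JG/2$, so that $\bar\theta=\theta+h$ is the midpoint of the step. Write $\bar e,\bar\xi,\bar r$ for the values of $e,\xi,r$ at $\bar\theta$. Then $\norm h^2\le Cs$, while $h_1^2$ and $|\bar r-r|$ are at most $C\eps s$. Define
\[
\bar H=\frac12\int_{-1}^1\nabla^2F(\bar\theta+\tau h)\,d\tau,\qquad B=\frac\alpha2J\bar HJ,\qquad \bar G=\frac{G+G^+}{2},\qquad b=\norm{J\bar G}.
\]
We have $G^+=(I-2B)G$ and $\bar G=(I-B)G$.

We first locate the midpoint. The average of $\nabla F$ over the two endpoints differs from $\nabla F(\bar\theta)$ by
\[
\frac12\int_0^1\bigl(\nabla^2F(\bar\theta+\tau h)-\nabla^2F(\bar\theta-\tau h)\bigr)h\,d\tau,
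\]
which has norm at most $C\norm h^2+\Delta\norm h\le Cs$. Hence $\norm{\nabla_\zeta F(\bar\theta)}\le b+Cs$, and \eqref{eq:ebound} gives $\norm{\bar e}\le C(b+s)$.

Next we show that
\begin{align}
\Bigl\lVert J\Bigl(\bar H-\frac H{1+r}\Bigr)J\Bigr\rVert\le C\eps(b+s).
\label{eq:key}
\end{align}
Let $\bar H_0$ be the average of $\nabla^2F_0$ along the step, and decompose
\[
\bar H-\frac H{1+r}=\bigl[\bar H-\bar H_0-\cE(\theta^\circ)\bigr]+\frac r{1+r}(H-N)+\Bigl[\bar H_0-\frac N{1+r}\Bigr].
\]
By \eqref{H} with $k=2$ and $k=1$, the first term has norm at most $\eps\norm h^2+\eps\norm{\bar e}+2\Delta\le C\eps(b+s)$. The second has norm at most $C\eps s$. The third has norm at most $C(\norm h^2+\norm{\bar e}+|r|)\le C(b+s)$, and multiplication by $J$ on both sides gains a factor $1/\beta\le\eps$ in every block except the $\zeta\zeta$ block. By \eqref{eq:hess0}, that block equals $M$ times
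\[
\frac12\int_{-1}^1\frac{d\tau}{\bar\xi+\tau h_1}-\frac1{1+r}.
\]
The absolute value of this scalar is at most $C(h_1^2+|\bar r-r|+\eps\norm{\bar e})\le C\eps(b+s)$. This proves \eqref{eq:key}.

We have $\alpha\norm{JHJ}=\gamma$ and $1-\gamma/(2(1+r))=(r+4\kappa)/(1+r)\ge cs$. So \eqref{eq:key} implies
\[
I-B\succeq(cs-C\alpha\eps b)I.
\]
Also, $\bar G\tr B\bar G\ge c\alpha b^2$ by \eqref{eq:basic}. The identity $B(I-B)=B(I-B)^2+B^2(I-B)$ now gives
\begin{align*}
\tfrac14\bigl(\norm G^2-\norm{G^+}^2\bigr)&=\bar G\tr B\bar G+(BG)\tr(I-B)(BG)\\
&\ge c\alpha b^2+cs\norm{BG}^2-C\alpha\eps b\norm{BG}^2.
\end{align*}
Since $\norm{BG}^2\le Cs$, we have $b\norm{BG}^2\le b^2+Cs\norm{BG}^2$. The last term is therefore absorbed by the first two. Using $b\ge\norm{\bar G}/\beta$, $s\ge\kappa$ and $G=\bar G+BG$, we conclude that
\begin{align}
\norm{G^+}^2\le\bigl(1-c\min\{\gamma/\beta^2,\kappa\}\bigr)\norm G^2.
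\label{eq:contract}
\end{align}

\textbf{Step 7: invariance and rate.}
Let $\theta\in\cT$. If $p\le0$, then $r^+\ge r$, so $\theta^+\in\cT$ by \eqref{eq:contract}. If $p>0$, then \eqref{eq:pbound} gives both $\norm G^2\le C_1(r+\kappa)$ and $p\le\mu(r+\kappa)$. By \eqref{eq:slow}, $r^++\kappa\ge(r+\kappa)/2$, and again $\theta^+\in\cT$.

So $\cT$ is invariant, and \eqref{eq:contract} holds at all later steps. On $\cT$ we have $\norm G\le2A$ and
\[
\norm{w-w^*}\le\beta\norm e\le C\beta\norm{\nabla F}\le C\beta^2\norm G.
\]
Adding the resulting number of steps to those from Steps 1 and 5 gives \eqref{eq:rate}.\qed

\section{Proofs for the population and empirical objectives}
\label{app:verify}

Let $P$ denote either the expectation $\E$ or the empirical mean $P_n$. For $x=Sv+x_\perp$, write $\tilde x=J^{-1}x=(z,x_\perp)$, so that $z=\beta S$ and $w\tr x=\theta\tr\tilde x$. Then
\[
\nabla^2F(\theta)=\beta P\bigl[\sigma'(\theta\tr\tilde x)\tilde x\tilde x\tr\bigr].
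\]
This does not involve the labels, so \eqref{H} makes sense whether or not $\beta v$ is a minimizer.

We record two consequences of regularity. For $b>0$ and $\norm u\le1$,
\begin{align}
\E\exp\bigl((u\tr X)^2/K-b|S|\bigr)\le K/b,\qquad \int\exp\bigl((u\tr x_\perp)^2/K\bigr)\,d\nu_0\le K.
\label{eq:tails}
\end{align}
The first follows by integrating (R1) against $b\exp(-bt)\,dt$. For the second, truncate the integrand, divide (R1) by $2t$, let $t\to0$ using (R2), and remove the truncation. The second bound gives $N\preceq CI$. Together with (R3) and the Cauchy--Schwarz inequality, it also gives $\nu_0(v^\perp)\ge c$. So $I/A\preceq N\preceq AI$ for some $A=A(K)$.

\subsection{The gradient condition}

\begin{lem}
\label{lem:G}
Suppose that $\beta v$ minimizes $\loss$, with $\beta\ge1$. Suppose also that, for all unit vectors $u$ and all $b\in[1/2,\beta]$,
\begin{align}
P\exp(-b|S|)\le C_0/b,\qquad P\bigl(|u\tr x|-b|S|\bigr)_+\le C_0/b.
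\label{eq:slab}
\end{align}
Then \eqref{G} holds with $A$ depending only on $C_0$.
\end{lem}

\begin{proof}
Taking $b=1/2$, first with $u=v$ and then with general $u$, gives $P|u\tr x|\le4C_0$. So the second bound in \eqref{eq:slab} extends to all $b\in(0,\beta]$ with constant $2C_0$. Let
\[
\omega_w=|\sigma(w\tr x)-\ind{S>0}|,\qquad Q(w)=P[\omega_w|S|],\qquad g(w)=P\bigl[(\sigma(w\tr x)-\ind{S>0})x\bigr].
\]
By \eqref{eq:grad}, $\nabla\loss(w)=g(w)-g(\beta v)$. Also $v\tr g=-Q$, so $\partial_\xi F=\beta^2(Q(\beta v)-Q(w))$. Since $|z|\sigma(-|z|)\le\exp(-|z|/2)$, we have $\beta^2Q(\beta v)\le2C_0$.

As $\omega_w\in[0,1]$, we have $\omega_w|u\tr x|\le b\,\omega_w|S|+(|u\tr x|-b|S|)_+$. Therefore $\norm{g(w)}\le bQ(w)+2C_0/b$. The choice $b=(Q(w)+\beta^{-2})^{-1/2}$ gives $\norm{g(w)}^2\le C(Q(w)+\beta^{-2})$. Applying this at $w$ and at $\beta v$,
\[
\norm G^2\le C(\beta^2Q(w)+1)\le C(2C_0+1-\partial_\xi F).\qedhere
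\]
\end{proof}

Since $(|u\tr x|-b|S|)_+\le\exp(|u\tr x|-b|S|)$, it follows from \eqref{eq:tails} that both functions $f$ in \eqref{eq:slab} satisfy
\begin{align}
\E f+\E f^2\le C(K)/b.
\label{eq:slabmoments}
\end{align}
In particular, \eqref{G} holds for the population objective with $A=A(K)$.

\subsection{The population Hessian}

For $k\in\{0,1,2\}$, $\theta\in\cB(Z)$ and unit vectors $a,u$, define
\begin{align}
f(\tilde x)=\sigma^{(k+1)}(\theta\tr\tilde x)\,(a\tr\tilde x)^k(u\tr\tilde x)^2.
\label{eq:f}
\end{align}
Then $\beta Pf$ is the $k$th derivative of $u\tr\nabla^2F(\theta)u$ in the direction $a$. Let
\[
W=|\zeta\tr x_\perp|/Z+|a_\perp\tr x_\perp|+|u_\perp\tr x_\perp|.
\]
We have $|\sigma^{(j)}(t)|\le C\exp(-|t|)$ for $1\le j\le4$, and $|\theta\tr\tilde x|\ge|z|/Z-ZW$. Hence, with $C=C(K,Z)$,
\begin{align}
|f|\le C\exp\Bigl(-\frac{|z|}{2Z}+(Z+1)W\Bigr),\qquad |f|\le C(1+W)^{k+2},\qquad \E f^2\le C/\beta.
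\label{eq:envelope}
\end{align}
The third bound follows from the first and \eqref{eq:tails}.

\begin{lem}
\label{lem:popH}
For every $K,Z,\eps$ there is $C$ such that the following holds. If $X$ is $K$-regular along $v$ and $\beta\ge C$, then the population objective satisfies \eqref{H} with $A=A(K)$ and $\Delta=0$.
\end{lem}

\begin{proof}
Let $I(f)=\iint f(z,x_\perp)\,dz\,\nu_0(dx_\perp)$. For $k=0$, substitute $t=\xi z+\zeta\tr x_\perp$, so that
\[
u\tr\tilde x=u_1t/\xi+(u_\perp-u_1\zeta/\xi)\tr x_\perp.
\]
The probability density $\sigma'$ has mean $0$ and variance $\pi^2/3$, so $I(f)$ equals \eqref{eq:hess0}. For general $k$, differentiation under the integral shows that $I(f)$ is the $k$th derivative of \eqref{eq:hess0} in the direction $a$. It therefore suffices to prove that $|\beta\E f-I(f)|\le\eps$ uniformly.

Let $\Lambda\ge1$. Multiply $f$ by a piecewise linear cutoff in $|z|+W$ that equals $1$ up to $\Lambda$ and $0$ beyond $\Lambda+1$, and call the result $f_\Lambda$. By \eqref{eq:envelope},
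\[
|f-f_\Lambda|\le C\exp\Bigl(-\frac{\Lambda}{4Z}-\frac{|z|}{4Z}+(Z+2)W\Bigr).
\]
So $\beta\E|f-f_\Lambda|+I(|f-f_\Lambda|)\le C\exp(-\Lambda/(4Z))$ by \eqref{eq:tails}. Fix $\Lambda$ so that this is at most $\eps/2$.

The function $f_\Lambda$ is bounded and Lipschitz, with constants depending only on $Z$ and $\Lambda$. For $\beta\ge K(\Lambda+1)$ we have $\beta\E f_\Lambda=\iint f_\Lambda\,d\nu_{z/\beta}\,dz$. By (R2), this differs from $I(f_\Lambda)$ by at most $C(K,Z,\Lambda)/\beta$, which is at most $\eps/2$ for large $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Choose $A=A(K)$ large enough for \eqref{G} and for the bounds on $N$. Take $Z$ and $\eps$ from Proposition~\ref{prop:det}, and then apply Lemma~\ref{lem:popH}.
\end{proof}

\subsection{Finite samples}

\begin{lem}
\label{lem:conc}
Assume (R1). Let $V=1+\sum_{l=1}^3|u_l\tr X|$ with $\norm{u_l}\le1$, and let $|f|\le V^j$ with $j\in\{2,4\}$. For $\tau\ge1$, with probability at least $1-3\exp(-\tau)$,
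\[
|P_nf-\E f|\le C(K)\biggl(\sqrt{\frac{\tau\,\E f^2}{n}}+\frac{\tau\ln^{j/2}n+\tau^{j/2}}{n}\biggr).
\]
\end{lem}

\begin{proof}
Choose $C_2=C_2(K)$ with $\E\exp(2V^2/C_2)\le2$. Bernstein's inequality handles the part $f\,\ind{V^2\le C_2\ln n}$. For the rest, let $\hat V=V\ind{V^2>C_2\ln n}$. We have $\E[\exp(V^2/C_2)\ind{\hat V>0}]\le2/n$. Hence $\E\hat V^j\le C/n$ and $\E\exp(\sum_i\hat V_i^2/C_2)\le(1+2/n)^n$. By Markov's inequality, with probability at least $1-\exp(-\tau)$,
\[
\sum_i\hat V_i^j\le\Bigl(\sum_i\hat V_i^2\Bigr)^{j/2}\le\bigl(C_2(\tau+2)\bigr)^{j/2}.\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:sample}
There is $A=A(K)$ such that for every $Z,\eps$ there is $C$ with the following property. With probability at least $1-n^{-d}$, for all $v$ along which $X$ is $K$-regular and all $\beta$ with $C\le\beta\le n/(Cd\ln^2n)$:
\begin{enumerate}
\item[(i)] \eqref{G} holds for every labeling for which $\beta v$ minimizes $\loss$;
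\item[(ii)] \eqref{H} holds with $\Delta=C\beta d\ln^2n/n$;
\item[(iii)] \eqref{H} holds with $\Delta=0$ if $n\ge C\beta d^2\ln^3n$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $n\ge Cd\ln^2n$. By (R1), $\max_i\norm{x_i}\le n$ with probability at least $1-n^{-d}/2$.

Each family of functions below is indexed by $v$, by $b$ or $\beta$ in $[1/2,n]$, and by at most three further vectors of bounded norm. We regard all of these vectors as elements of $\R^d$, with $\tilde x=x+(\beta-1)(v\tr x)v$. The functions are Lipschitz in the parameters with constant $C(1+n\norm x)^5$. Choose an $n^{-20}$-net inside the set of admissible parameters. It has at most $n^{Cd}$ points. Apply Lemma~\ref{lem:conc} at each of them with $\tau=C'd\ln n$, where $C'$ makes the total failure probability at most $n^{-d}/2$. The resulting bounds extend to all admissible parameters with an additive error of at most $Cn^{-5}$, which the terms below absorb. Write $m=n/\beta$.

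(i) Use the two functions in \eqref{eq:slab}, with $j=2$. By \eqref{eq:slabmoments}, for $b\le n/(d\ln^2n)$,
\[
P_nf\le C\Bigl(\frac1b+\sqrt{\frac{d\ln n}{bn}}+\frac{d\ln^2n}{n}\Bigr)\le\frac{3C}{b}.
\]
These functions do not involve $Z$ or $\eps$, so the constant depends only on $K$. Now apply Lemma~\ref{lem:G}.

(ii) Use $f_h=D_h^k[\sigma'(\theta\tr\tilde x)](u\tr\tilde x)^2$, and let $a=h/\norm h$. As a linear combination of at most three functions \eqref{eq:f} with $k=0$, it satisfies $|f_h|\le C(1+W)^2$. It is also $\norm h^k$ times an average of functions \eqref{eq:f}, so $\E f_h^2\le C\norm h^{2k}/\beta$. With $j=2$ we obtain
\[
\beta|P_nf_h-\E f_h|\le C\norm h^k\sqrt{d\ln n/m}+Cd\ln^2n/m.
\]
The first term is at most $\eps\norm h^k/2$ in the stated range of $\beta$. Combine this with Lemma~\ref{lem:popH}, applied with $\eps/2$.

(iii) Use the functions \eqref{eq:f} themselves, with $j=4$. By \eqref{eq:envelope},
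\[
\beta|P_nf-\E f|\le C\sqrt{d\ln n/m}+Cd^2\ln^3n/m\le\eps/2.
\]
Integrate $k$ times along $h$, and use Lemma~\ref{lem:popH} again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Take $A$ from Lemma~\ref{lem:sample}, and $Z,\eps$ from Proposition~\ref{prop:det}. If the constant in the theorem is large enough, then either hypothesis places $\beta$ in the range of Lemma~\ref{lem:sample}. In case (a), part (ii) gives $\Delta\le\eps(2-\gamma)/8$. In case (b), part (iii) gives $\Delta=0$. Proposition~\ref{prop:det} applies in both cases.
\end{proof}

\begin{lem}
\label{lem:score}
Let $X$ be $K$-regular along $v$, and draw the labels independently with $\Pr(y_i=1\mid x_i)=\sigma(\beta v\tr x_i)$. There is $C=C(K)$ such that, if $\beta\ge C$, $n\ge C\beta d\ln^2n$ and $0<\delta\le1/4$, then with probability at least $1-C\beta d/(n\delta^2)$ the objective has a unique minimizer and $\norm{Jw^*-\theta^\circ}\le\delta$.
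\end{lem}

\begin{proof}
The vector $\nabla F(\theta^\circ)$ is a sum of independent centered terms. By \eqref{eq:tails},
\[
\E\norm{\nabla F(\theta^\circ)}^2=\frac{\beta^2}{n}\E\bigl[\sigma'(\beta S)\norm{\tilde X}^2\bigr]\le\frac{C\beta d}{n}.
\]
By Lemma~\ref{lem:sample}(ii) with $k=0$, $F$ is $c$-strongly convex on $\cB(2)$ with probability at least $1-n^{-d}$. If also $\norm{\nabla F(\theta^\circ)}<c\delta/2$, then $F>F(\theta^\circ)$ on the sphere of radius $\delta$ around $\theta^\circ$. The convex function $F$ then has a unique minimizer, which lies inside that sphere. Markov's inequality completes the proof.
\end{proof}

\section{Proof of the counterexample}
\label{app:lower}

We prove Theorem~\ref{thm:lower}. Let $m=n/\beta$. It suffices to find an absolute $c>0$ for which the conclusion holds with probability tending to one along every sequence with
\[
\beta\to\infty,\qquad d\ln^2n/m\to0,\qquad m\ln n/d^2\to0.
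\]
Along such a sequence, $\ln n=o(d)$. All estimates below hold with probability tending to one, and all constants are absolute. In particular, $\max_i\norm{x_i}\le\sqrt d$, since the trace of $\Sigma$ is $(7/24+o(1))d$.

\textbf{Step 1: the signal direction.}
Write $x_1=(x^{(1)},x^{(2)},x^{(3)})$ in the blocks of $\Sigma$, and let $r_j=\norm{x^{(j)}}$. Then $r_2^2\sim d/6$ and $r_3^2\sim d/8$. Let $r_0^2=4r_3^2+2r_2^2$, and define the unit vectors
\[
u_0\propto\Bigl(r_0,\ 2r_3\frac{x^{(2)}}{r_2},\ -r_2\frac{x^{(3)}}{r_3}\Bigr),\qquad
v_0\propto\Bigl(-r_0,\ 2r_3\frac{x^{(2)}}{r_2},\ -2r_2\frac{x^{(3)}}{r_3}\Bigr).
\]
They are orthogonal, and $(\Sigma^{-1}-2I)u_0$ is parallel to $v_0$. Moreover, $|v_0\tr x_1|\le|x^{(1)}|=o(\sqrt d)$ and $u_0\tr x_1\sim\sqrt{d/72}$.

Thus $u_0$ is an eigenvector, with eigenvalue $2$, of the compression of $\Sigma^{-1}$ to $v_0^\perp$. By interlacing, its other eigenvalues lie in $[3,4]$. The inverse of this compression is the covariance of $X$ given $v_0\tr X=0$, namely $\Sigma-\Sigma v_0v_0\tr\Sigma/(v_0\tr\Sigma v_0)$. This covariance therefore has eigenvalue $1/2$ on $u_0$, and its other eigenvalues on $v_0^\perp$ lie in $[1/4,1/3]$.

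Rotate $v_0$ through an angle $o(1)$, in the plane of $v_0$ and $x_1$, to a unit vector $v$ with $\beta v\tr x_1=4$. This changes the conditional covariance by $o(1)$. Both $u_0$ and $v$ depend only on $x_1$. From now on we use the coordinates of Section~\ref{sec:pop} for the pair $(\beta,v)$.

\textbf{Step 2: the labels.}
Draw the labels from the logistic model with parameter $\beta v$. Lemma~\ref{lem:sample}(ii) is uniform in $v$, so $\nabla^2F=\nabla^2F_0+o(1)$ uniformly on $\cB(2)$.

Let $w^-$ minimize the loss of the examples $2,\dots,n$. Lemma~\ref{lem:score}, applied conditionally on $x_1$, gives $Jw^-=\theta^\circ+o(1)$. Write $w^-=\tau\beta v+q$ with $q\tr\Sigma v=0$. Then $\tau=1+o(1)$ and $\norm q=o(1)$. Given $x_1$, the law of $(\Sigma^{-1/2}x_i,y_i)_{i\ge2}$ is invariant under orthogonal maps that fix $\Sigma^{1/2}v$. So, given its length, $\Sigma^{1/2}q$ is uniform on a sphere in a subspace of dimension $d-1$. The conditional second moment of $x_1\tr q$ is then at most $C\norm q^2$, and hence $x_1\tr w^-=4+o(1)$.

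The gradient of $F$ at $Jw^-$ has norm at most $\norm{\tilde x_1}/m=O(\sqrt d/m)$. By strong convexity, $F$ has a unique minimizer $\theta^*=Jw^*$ within $O(\sqrt d/m)$ of $Jw^-$. Writing $z_i=x_i\tr w^*$, we obtain
\[
\theta^*=\theta^\circ+o(1),\qquad \norm{w^*}\sim\beta,\qquad z_1=4+o(1).
\]
Let $H=\nabla^2F(\theta^*)=N+o(1)$. Then $\beta\nabla^2\loss(w^*)=JHJ=\diag(0,M)+o(1)$, where $M$ is the conditional covariance multiplied by the density of $S$ at zero. By the eigenvalue gap from Step 1, the top unit eigenvector $u$ of $\nabla^2\loss(w^*)$ can be chosen with $\norm{u-u_0}=o(1)$. Also $\beta\lambda^*\asymp1$.

\textbf{Step 3: only the first example responds nonlinearly.}
Let $\tilde u=Ju/(u\tr x_1)$ and $s_i=\tilde u\tr\tilde x_i=u\tr x_i/u\tr x_1$. Then $\norm{\tilde u}\asymp d^{-1/2}$ and $s_1=1$. Since $u_0$ is independent of $x_2,\dots,x_n$,
\[
\max_{i\ge2}|s_i|\le Cd^{-1/2}\bigl(\sqrt{\ln n}+\norm{u-u_0}\sqrt d\bigr)=o(1).
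\]
We claim that
\begin{align}
\sup_{\theta\in\cB(2)}\ \sum_{i\ge2}\sigma'(\theta\tr\tilde x_i)s_i^4=o(1).
\label{eq:quartic}
\end{align}
A standard Gaussian $k\times d$ matrix has norm at most $C(\sqrt k+\sqrt d+t)$ with probability at least $1-2\exp(-t^2)$ \citep[Theorem 4.4.5]{vershynin}. A union bound gives $\norm{\sum_{i\in I}x_ix_i\tr}\le C_3(d+|I|\ln n)$ for all $I\subset\{1,\dots,n\}$. Apply this to $I=\{i\ge2:(u\tr x_i)^2>2C_3\ln n\}$. We get $\sum_{i\in I}(u\tr x_i)^2\le2C_3d$, so $\sum_{i\in I}s_i^4\le C\max_{i\ge2}s_i^2=o(1)$. The remaining indices have $s_i^2\le C\ln n/d$, while
\[
\sum_i\sigma'(\theta\tr\tilde x_i)s_i^2=m\,\tilde u\tr\nabla^2F(\theta)\tilde u\le Cm/d.
\]
They contribute $O(m\ln n/d^2)=o(1)$, which proves \eqref{eq:quartic}.

Now write $e=\theta-\theta^*$ and $\varrho_i(s)=\sigma(z_i+s)-\sigma(z_i)-\sigma'(z_i)s$, and define
\[
\cR(e)\coloneqq\nabla F(\theta)-He=\frac1m\sum_i\varrho_i(\tilde x_i\tr e)\tilde x_i,\qquad
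\psi(e)\coloneqq m\,\tilde u\tr\cR(e)=\sum_is_i\varrho_i(\tilde x_i\tr e).
\]
Let $\chi(t)=\sigma(4+t)-\sigma(4-t)-2\sigma'(4)t$. We show that, uniformly for $|t|\le41$ and $\norm q=O(m^{-1/2})$,
\begin{align}
\norm{\cR(t\tilde u+q)}&=o(m^{-1/2}),\label{eq:R}\\
\psi(t\tilde u+q)&=\psi(t\tilde u)+o(1),\label{eq:psi1}\\
\psi(t\tilde u)-\psi(-t\tilde u)&=\chi(t)+o(1).\label{eq:psi2}
\end{align}
We use that $|\sigma''|\le\sigma'$ and $|\sigma'''|\le\sigma'$. In particular, $\ln\sigma'$ is $1$-Lipschitz. For $i\ge2$, Taylor's theorem gives
\[
|\varrho_i(ts_i)|\le C\sigma'(z_i)s_i^2,\qquad |\varrho_i(ts_i)-\varrho_i(-ts_i)|\le C\sigma'(z_i)|s_i|^3.
\]
The second bound, \eqref{eq:quartic} and $z_1=4+o(1)$ prove \eqref{eq:psi2}. The first bound and the Cauchy--Schwarz inequality give
\[
\norm{\cR(t\tilde u)}^2\le\frac{C\norm{\tilde x_1}^2}{m^2}+\frac{C\norm H}{m}\sum_{i\ge2}\sigma'(z_i)s_i^4=o(1/m).
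\]
The Jacobian of $\cR$ is $\nabla^2F-H$, which is $o(1)$ when $\norm e=O(d^{-1/2})$. This proves \eqref{eq:R}.

For \eqref{eq:psi1}, the mean value theorem provides a point $e'$ between $t\tilde u$ and $t\tilde u+q$ such that
\[
\psi(t\tilde u+q)-\psi(t\tilde u)=\sum_is_i\bigl[\sigma'(z_i+\tilde x_i\tr e')-\sigma'(z_i)\bigr]\tilde x_i\tr q.
\]
The term $i=1$ is $O(\sqrt{d/m})=o(1)$. Let $\omega_i=\sigma'(z_i)+\sigma'(z_i+\tilde x_i\tr e')$. The other terms sum in absolute value to at most
\[
\sum_{i\ge2}\omega_i\bigl(41s_i^2|\tilde x_i\tr q|+|s_i|(\tilde x_i\tr q)^2\bigr).
\]
We have $\sum_i\omega_i(\tilde x_i\tr q)^2\le Cm\norm q^2=O(1)$. So the sum is $o(1)$, by the Cauchy--Schwarz inequality, \eqref{eq:quartic} and $\max_{i\ge2}|s_i|=o(1)$.

\textbf{Step 4: an invariant set.}
Let $0\le2-\gamma\le cd/m$. With $\Gamma=\alpha J^2H$, a GD step reads
\[
e^+=(I-\Gamma)e-\Gamma H^{-1}\cR(e).
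\]
The matrix $\Gamma$ is similar to $\eta\nabla^2\loss(w^*)$. It is self-adjoint for the inner product defined by $H$, whose norm $\norm\cdot_H$ is equivalent to the Euclidean norm. By Steps 1 and 2, it has eigenvalue $\gamma$ on $\tilde u$, one positive eigenvalue that is $o(1)$, and all other eigenvalues in $[1/2,3/2]$. Decompose $e=t\tilde u+q_1+q_2$ accordingly, and let
\[
\Omega=\bigl\{1\le t\le40,\ \ \norm{q_1}_H\le m^{-1/2},\ \ \norm{q_2}_H\le m^{-1/2}\bigr\}.
\]
As long as $|t|\le41$, a GD step preserves the bounds on $q_1$ and $q_2$. Indeed, by \eqref{eq:R}, $q_1^+$ is a convex combination of $q_1$ and a vector of norm $o(m^{-1/2})$, and $\norm{q_2^+}_H\le\norm{q_2}_H/2+o(m^{-1/2})$. The remaining coordinate satisfies
\[
t^+=(1-\gamma)t-\vartheta\psi(e),\qquad \vartheta\coloneqq\frac{\gamma}{m\norm{\tilde u}_H^2}\asymp\frac dm.
\]
Start in $\Omega$. By \eqref{eq:R}, $\vartheta\psi(e)=o(\sqrt{d/m})$, so $t^+=-t+o(\sqrt{d/m})$. Thus $|t^+|\le41$ and $e^+=-t\tilde u+O(m^{-1/2})$. After a second step, \eqref{eq:psi1} and \eqref{eq:psi2} give
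\begin{align*}
t^{++}-t&=-\gamma(2-\gamma)t+(\gamma-1)\vartheta\psi(e)-\vartheta\psi(e^+)\\
&=-\gamma(2-\gamma)t+\vartheta\bigl(\chi(t)+o(1)\bigr).
\end{align*}
Since $\sigma'''=\sigma'(1-6\sigma')>0$ on $[2,6]$, we have $\chi>0$ on $[1,2]$. On $[39,40]$ we have $\chi\le1-78\sigma'(4)<0$. For a small enough absolute constant $c$, it follows that $t^{++}>t$ on $[1,2]$ and $t^{++}<t$ on $[39,40]$. Since $t^{++}-t=o(1)$ throughout, $t^{++}\in[1,40]$.

So two GD steps map $\Omega$ into itself. This set is compact and convex, has nonempty interior, and excludes the minimizer, which is the only fixed point of $T$. Hence no trajectory that starts in $\Omega$ converges. By Brouwer's theorem, $T^2$ has a fixed point in $\Omega$, and this point lies on a $2$-cycle.\qed

\section{Examples of regular distributions}

\begin{prop}
\label{prop:examples}
The following laws are $K$-regular along a unit vector $v$.
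\begin{enumerate}
\item[(i)] $\mathcal N(\bar x,\Sigma)$, with $K$ depending only on $k$, if $I/k\preceq\Sigma+\bar x\bar x\tr\preceq kI$ and $v\tr\Sigma v\ge1/k$. The covariance may be singular, which allows an intercept.
\item[(ii)] The uniform law on the sphere of radius $\sqrt d$, with an absolute $K$.
\item[(iii)] Any law with a compactly supported Lipschitz density that is positive at the origin, with $K$ depending on the density but not on $v$.
\item[(iv)] Any mixture of laws that are $K$-regular along $v$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $b=\Sigma v/(v\tr\Sigma v)$, so that $\norm b\le k^2$. Then $X=Sb+X'$, where $X'\in v^\perp$ is Gaussian and independent of $S$. Hence $\nu_s$ is the law of $X'+sb_\perp$ multiplied by the Gaussian density of $S$ at $s$. This gives (R2). The means and variances of $S$ and of $u\tr X'$ are bounded in terms of $k$, and the variance of $S$ is at least $1/k$. So (R1) follows from independence and $(u\tr X)^2\le2k^4S^2+2(u\tr X')^2$. For a unit vector $u\perp v$, we have $u\tr X'=(u-(u\tr b)v)\tr X$, whose second moment is at least $1/k$. The density of $S$ at zero is bounded below in terms of $k$, so (R3) holds.

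(ii) The density of $S$ is $c_d(1-s^2/d)^{(d-3)/2}$ with $c_d\asymp1$. On $[-1,1]$ it is Lipschitz and bounded above and below, uniformly in $d\ge2$. Given $S=s$, the vector $X_\perp$ is uniform on the sphere of radius $\sqrt{d-s^2}$ in $v^\perp$, and this radius is within $|s|$ of $\sqrt d$. This gives (R2) and (R3). Condition (R1) holds because all of these spherical laws are sub-Gaussian with an absolute constant.

(iii) The measure $\nu_s$ is the restriction of the density to the hyperplane $S=s$. Boundedness and compact support give (R1), the Lipschitz property gives (R2), and positivity near the origin gives (R3).

(iv) Each of the three conditions is preserved by averaging.
\end{proof}

\end{document}
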